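\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{Reducing Multiple-unicast to Network Error Correction:\\ From Two Vulnerable Edges to No Trusted Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Langberg and Kliewer reduced vanishing-error feasibility in $k$-unicast network coding to single-unicast network error correction. Their adversary jams one edge; it is barred from $2k$ trusted edges and has access to all the others. We show that neither the trusted edges nor the many vulnerable edges are needed. For acyclic networks, deterministic codes and an omniscient adversary, we construct one network in which the reduction holds against every single-edge adversary that can reach two designated edges of capacity $7k+9$. These may be the only vulnerable edges, or every edge may be vulnerable. Two is the least possible number, since one vulnerable edge leaves a minimum-cut problem. The reduction extends to any number of errors, and it turns error probability $\epsilon$ into $6\epsilon$ in place of $6k\epsilon$. For zero-error feasibility we give a variant with three vulnerable edges. As an application, for every fixed adversary structure, either the capacity is always a minimum cut or it is undecidable whether the capacity equals a given integer.
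\end{abstract}

\section{Introduction}
Suppose that a source must deliver a message to a terminal through a network of noiseless channels, while an adversary picks a set $A$ from a known collection $\cA$ and overwrites the signals on the channels in $A$. When all capacities are equal and any $z$ channels may be picked, a cut-set bound gives the capacity \cite{YC}. Two departures from this setting have been studied. Kim, Ho, Effros and Avestimehr \cite{KHEA} keep every channel vulnerable but allow unequal capacities; they give upper bounds and show that linear codes can fall short. Other work confines the adversary to prescribed sets of channels and determines the capacity of particular families of networks \cite{KTT,BKR,HKKR}.

The difficulty of the second departure is explained by a reduction from multiple-unicast network coding. Huang, Ho, Langberg and Kliewer \cite{HHLK14} map a $k$-unicast problem $\cI$ to an error correction problem $\cI_c$ with one adversarial edge, preserving zero-error feasibility. Huang, Langberg and Kliewer \cite[Theorem 1]{HLK} prove that the same map preserves vanishing-error feasibility: a code for $\cI_c$ with error probability $\epsilon$ yields a code for $\cI$ with error probability at most $6k\epsilon$. This theorem, together with the journal paper \cite{HHLK18}, is the closest earlier work. Its adversary is tailored to the instance. There are $2k$ edges that it cannot touch, so the theorem does not apply to the model of \cite{KHEA}. It can touch $4k$ added edges and all edges of $\cI$, so the theorem does not apply to networks with few vulnerable edges either.

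In this paper we remove both restrictions with a single construction (Theorem~\ref{main}). The converse uses attacks on two edges only, while the code corrects an error on any edge. The reduction therefore holds for both extreme adversaries and for all those in between. It extends to $z$ errors, and its loss in error probability does not depend on $k$. The two special edges have capacity $7k+9$, and for one error all other added edges have unit capacity. This result concerns vanishing error. For zero error we obtain a reduction with three vulnerable edges (Theorem~\ref{zero}).

We then ask which adversary structures admit such a reduction. All of them do, except those that allow all vulnerable edges to be jammed at once, for which the problem is a minimum-cut computation (Theorem~\ref{dich}). Our bounds also control the capacity of $\cI_c$. With a theorem of Yashfe \cite{Yashfe}, they show that testing whether the capacity equals a given integer is undecidable with two vulnerable edges. The same holds when any one edge may be jammed and only two edges have capacity other than one.

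Several ingredients are borrowed. Butterfly networks were used to enforce a decoding requirement by Dougherty and Zeger \cite{DZ} and by Kamath, Anantharam, Tse and Wang \cite{KATW}. A node that knows the message and reports on a suspect copy of it appears in the strategies of \cite{KHEA}. Reserving a symbol as an alarm is the idea behind the code for the diamond network in \cite{BKR}.

\section{Models}
\subsection{Multiple-unicast Network Coding}
All networks are finite directed acyclic multigraphs, with a positive rational capacity $c_e$ on each edge $e$. In a \emph{code of length $n$}, edge $e$ carries one of $\lfloor 2^{nc_e}\rfloor$ values, computed deterministically from the signals and messages available at its tail. A \emph{symbol} is an element of $\mathbb{F}_2^n$, so a unit edge carries one symbol. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

A multiple-unicast problem $\cI$ consists of a network $\cN$ and pairs of nodes $(s_i,t_i)$, $i\in[k]$, where $k\ge1$. Different pairs may share nodes. At unit rate, $s_i$ holds a uniform symbol that $t_i$ must decode, and the $k$ symbols are independent. Let $p(n)>0$ be the largest probability, over codes of length $n$, that all terminals are correct. As in \cite{HLK}, unit rate is \emph{feasible} if $\sup_n p(n)=1$, and \emph{feasible with zero error} if $p(n)=1$ for some $n$.

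Running two codes side by side gives $p(n+n')\ge p(n)p(n')$. Hence
\begin{equation}\label{limsup}
\text{unit rate is feasible}\iff \limsup_{n\to\infty}p(n)=1 .
\end{equation}
Indeed, if the supremum $1$ is attained at some length, it is attained at all multiples of that length. By Fekete's lemma we may also define the \emph{success exponent}
\[
E(\cI)=\lim_{n\to\infty}\frac1n\log\frac1{p(n)}=\inf_n\frac1n\log\frac1{p(n)} .
\]

\subsection{Single-source Single-terminal Network Error Correction}
An error correction problem $\cI_c=(\cG,s,t,\cA)$ consists of a network with edge set $\mathcal{E}$, a source, a terminal, and a nonempty collection $\cA\subseteq 2^{\mathcal{E}}$ closed under taking subsets. The adversary knows the code and the message. It chooses $A\in\cA$ and replaces the signals on $A$ by arbitrary values. An edge is \emph{vulnerable} if it belongs to a member of $\cA$, and \emph{trusted} otherwise.

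A message is \emph{good} for a code if $t$ decodes it correctly under every attack. Let $p_c(n,R)$ be the largest fraction of good messages over codes of length $n$ with $\lceil 2^{nR}\rceil$ messages. Rate $R$ is \emph{feasible} if $\sup_n p_c(n,R)=1$, and \emph{feasible with zero error} if $p_c(n,R)=1$ for some $n$. The capacity $C(\cI_c)$ is the supremum of the feasible rates.

\section{Reduction with Two or More Vulnerable Edges}
Given $\cI$ and an integer $z\ge1$, put
\[
\rho=5k+6,\qquad R=2k+3+\rho=7k+9,\qquad\text{so that}\qquad 3(2k+3)=R-k .
\]
A \emph{link of width $w$} is a set of $w$ parallel unit edges. The \emph{core} consists of $\cN$, new nodes $s,t,u_x,u_y,P,L,K,V$, new nodes $A_i,C_i,D_i,F_i$ for $i\in[k]$, and the connections in Table~\ref{net}. The network $\cG$ is the core together with $2z-2$ \emph{direct edges} of capacity $R$ from $s$ to $t$. It is acyclic, and it can be built in time polynomial in $z$ and the size of $\cI$. Let $U$ consist of $x$, $y$ and the direct edges. Thus $|U|=2z$, and every edge outside $U$ and $\cN$ has unit capacity.

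\begin{table}[h]
\centering
\caption{Connections of the core, for $i\in[k]$}\label{net}
\begin{tabular}{lll}
\hline
Connection & Form of each connection & Name of signal\\
\hline
$x:s\to u_x$,\quad $y:s\to u_y$ & one edge of capacity $R$ & \\
$s\to P$ & one link of width $k$ & $B$\\
$P\to V$ & one link of width $k$ & \\
$u_x\to A_i$ & one unit edge & $X_i$\\
$A_i\to s_i$,\quad $A_i\to C_i$,\quad $P\to C_i$ & one unit edge & \\
$C_i\to D_i$ & one unit edge & $G_i$\\
$D_i\to F_i$,\quad $D_i\to V$ & one unit edge & \\
$t_i\to F_i$ & one unit edge & $Z_i$\\
$F_i\to t$ & one unit edge & $W_i$\\
$u_x\to L$ & one link of width $\rho$ & $\Lambda$\\
$L\to V$,\quad $L\to t$ & five links of width $\rho$ & \\
$s\to K$,\quad $u_y\to K$,\quad $u_y\to V$ & five links of width $R$ & \\
$K\to V$ & three unit edges & \\
$V\to t$ & three links of width $2k+3$ & \\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{main}
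Let $\cI$ be a multiple-unicast problem with $k$ pairs, let $z\ge1$, and let $\cG$, $U$ and $R=7k+9$ be as above. Let $\cI_c=(\cG,s,t,\cA)$ be any error correction problem with
\[
\{A\subseteq U:|A|\le z\}\ \subseteq\ \cA\ \subseteq\ \{A\subseteq\mathcal{E}:|A|\le z\}.
\]
Then for every $n\ge1$,
\begin{equation}\label{sandwich}
(1-4\cdot2^{-n})\,p(n)\ \le\ p_c(n,R)\ \le\ p(n)^{1/6}.
\end{equation}
In particular, feasibility of rate $R$ in $\cI_c$ is equivalent to feasibility of unit rate in $\cI$.
\end{theorem}

For $z=1$ the extreme cases are $\cA=\{\emptyset,\{x\},\{y\}\}$ and the collection of all sets of at most one edge.

The idea is as follows. When $y$ is jammed, the network has no capacity to spare, and the signal $G_i$ has to convey $X_i$. When $x$ is jammed, the signals $W_i$ have to convey $B$. So $F_i$ must remove $X_i$ from $G_i$, and it can learn $X_i$ only through $\cN$. The route through $L$ is of no help when $x$ is jammed. When it is intact, it supplies the redundancy that protects the edges entering $t$.

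We begin with the upper bound in \eqref{sandwich}. Fix a code of length $n$ for $\cI_c$, with any message set and at least one good message. Write the number of good messages as $2^{Rn-d}$, and let $M$ be uniform on them. Let $B$, $\Lambda$, $X=(X_i)$, $G=(G_i)$, $Z=(Z_i)$ and $W=(W_i)$ be the signals of Table~\ref{net} when $M$ is sent without errors. Whatever the code, the topology ensures that
\begin{equation}\label{func}
G_i\text{ is a function of }(B,X_i),\quad Z_i\text{ is a function of }X,\quad W_i\text{ is a function of }(G_i,Z_i).
\end{equation}
The attacks on $y$ and on $x$ give one inequality each.

\begin{lemma}\label{attacks}
The error-free signals satisfy
\begin{align}
H(B,G,W,\Lambda)&\ge(2k+\rho)n-d,\label{ay}\\
I(B;W,\Lambda)&\ge kn-d.\label{ax}
\end{align}
\end{lemma}
\begin{proof}
We first claim that the signals entering $t$ from the core determine a good message, even if one of $x,y$ is overwritten. Suppose that good messages $m\ne m'$ produce the same such signals under two attacks of this kind. When $m$ is sent, also overwrite $z-1$ direct edges with their values under $m'$. When $m'$ is sent, also overwrite the other $z-1$ direct edges with their values under $m$. Both attacks are allowed, and $t$ sees the same input in both, a contradiction.

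Now overwrite $y$ with a fixed value. This does not affect $B,G,W,\Lambda$. These signals and the three symbols from $K$ determine all inputs of $V$, and hence all core inputs of $t$. By the claim, $Rn-d=H(M)\le H(B,G,W,\Lambda)+3n$, which is \eqref{ay}.

Next let $M'$ be a conditionally independent copy of $M$ given $B$. Thus $M$ and $M'$ produce the same value of $B$. Send $M$, and overwrite $x$ with its value under $M'$. The signals on the edges $F_i\to t$ and on the link $u_x\to L$ depend only on $B$ and on the output of $x$. They therefore take their error-free values $W',\Lambda'$ for $M'$. Together with the $R-k$ symbols sent by $V$, they determine $M$. Hence
\[
I(M;W',\Lambda')\ge Rn-d-(R-k)n=kn-d .
\]
The variables $M$ and $(W',\Lambda')$ are independent given $B$, and $(B,W',\Lambda')$ has the law of $(B,W,\Lambda)$. Data processing gives \eqref{ax}.
\end{proof}

These two inequalities already produce a code for $\cI$.

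\begin{lemma}\label{extract}
Relations \eqref{func}, \eqref{ay} and \eqref{ax} imply $p(n)\ge2^{-6d}$.
\end{lemma}

Its proof needs a way to pass from entropies to decoders at a fixed length. We use posterior sampling and Jensen's inequality, a method familiar from one-shot coding theorems \cite{YAG}.

\begin{lemma}\label{jensen}
Let $X$ be a random vector in a finite product set $\mathcal{X}$. For each $\delta$ in a finite index set, let $i(\delta)$ be a coordinate and $\zeta_\delta$ a function on $\mathcal{X}$. Then there are functions $f_\delta$ such that
\[
\log\big|\{\xi\in\mathcal{X}: \xi_{i(\delta)}=f_\delta(\zeta_\delta(\xi))\text{ for all }\delta\}\big|
\ \ge\ H(X)-\sum_\delta H\big(X_{i(\delta)}\mid\zeta_\delta(X)\big).
\]
\end{lemma}
\begin{proof}
Let $q$ be the law of $X$. For $\xi$ in its support, put
$q_\delta(\xi)=\Pr\{X_{i(\delta)}=\xi_{i(\delta)}\mid\zeta_\delta(X)=\zeta_\delta(\xi)\}$.
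Independently for all $\delta$ and $w$, draw $f_\delta(w)$ from the law of $X_{i(\delta)}$ given $\zeta_\delta(X)=w$. If that event has probability zero, choose $f_\delta(w)$ arbitrarily. The expected size of the set in the statement is at least
\[
\sum_{\xi:\,q(\xi)>0}\ \prod_\delta q_\delta(\xi)
=\mathbb{E}\left[\frac{\prod_\delta q_\delta(X)}{q(X)}\right]
\ge 2^{\,\mathbb{E}[\sum_\delta\log q_\delta(X)-\log q(X)]}.
\]
The last exponent is the claimed bound, and some choice of the $f_\delta$ does at least as well as the expectation.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{extract})]
We condition on $Q=(B,W,\Lambda)$. The link widths and \eqref{ax} give
\[
H(Q)=H(B)+H(W,\Lambda)-I(B;W,\Lambda)\le(k+\rho)n+d,\qquad H(B\mid W,\Lambda)\le d .
\]
Since $G$ is a function of $(B,X)$, the first of these bounds and \eqref{ay} give
\begin{equation}\label{b1}
H(X\mid Q)\ge H(G\mid Q)\ge kn-2d .
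\end{equation}
Since $G_i$ is a function of $(X_i,Q)$,
\begin{equation}\label{b2}
\sum_iH(X_i\mid G_i,Q)=\sum_i\big[H(X_i\mid Q)-H(G_i\mid Q)\big]\le kn-H(G\mid Q)\le2d .
\end{equation}
Using \eqref{ay} again,
\[
H(W,X,\Lambda)\ge H(B,W,X,\Lambda)-H(B\mid W,\Lambda)\ge(2k+\rho)n-2d .
\]
As $H(X,\Lambda)\le(k+\rho)n$, it follows that $H(W\mid X,\Lambda)\ge kn-2d$. The last two relations in \eqref{func} now give
\begin{align}
\sum_iH(G_i\mid Z_i,Q)&\le\sum_iH(G_i\mid Z_i,W_i)
=\sum_i\big[H(G_i\mid Z_i)-H(W_i\mid Z_i)\big]\nonumber\\
&\le kn-H(W\mid X,\Lambda)\le2d .\label{b3}
\end{align}
We have $H(X_i\mid Z_i,Q)\le H(G_i\mid Z_i,Q)+H(X_i\mid G_i,Q)$. So \eqref{b1}, \eqref{b2} and \eqref{b3} yield
\[
H(X\mid Q)-\sum_iH(X_i\mid Z_i,Q)\ge kn-6d .
\]
The same inequality holds conditionally on some particular value of $Q$.

The encoding functions on the edges $A_j\to s_j$, on the edges of $\cN$ and on $t_i\to F_i$ define a function $\zeta_i$ on all $k$-tuples of symbols, with $Z_i=\zeta_i(X)$. Apply Lemma~\ref{jensen} to the conditional law of $X$. We obtain functions $f_i$ such that at least $2^{kn-6d}$ tuples $\xi$ satisfy $f_i(\zeta_i(\xi))=\xi_i$ for all $i$.

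In $\cI$, let $s_i$ first apply the function of the edge $A_i\to s_i$ to its message, and let the edges of $\cN$ keep their functions. On message tuple $\xi$, terminal $t_i$ can compute $\zeta_i(\xi)$, and it outputs $f_i(\zeta_i(\xi))$. All terminals are correct with probability at least $2^{-6d}$.
\end{proof}

We turn to the lower bound in \eqref{sandwich}. Fix an optimal code of length $n$ for $\cI$. Let $\Sigma$ be the set of the $p(n)2^{kn}$ tuples that it decodes correctly. Write a message of $\cI_c$ as
\[
m=(a,b,\kappa,\lambda),
\]
where the four parts have $k$, $k$, $3$ and $\rho$ symbols. A \emph{block} is a string of $2k+3$ symbols. Let $\mu(m)$ be the block $(a,b,\kappa)$, and let $\gamma(m)$ be the string $(a,\kappa,\lambda)$ cut into three consecutive blocks.

Call $m$ \emph{admissible} if $a\in\Sigma$, no symbol of $\kappa$ is zero, and the blocks of $\gamma(m)$ are pairwise different. The second and third blocks lie inside $\lambda$. So for each $a$, the last two conditions fail for a fraction at most $3\cdot2^{-n}+3\cdot2^{-(2k+3)n}\le4\cdot2^{-n}$ of the messages. The fraction of admissible messages is thus at least $(1-4\cdot2^{-n})p(n)$.

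The code on the core is as follows. Each group of five links carries five copies of one word and is read by majority, arbitrarily if there is no majority.
\begin{enumerate}
\item The source sends $m$ to $u_x$, $u_y$ and $K$, and sends $b$ to $P$. Node $P$ forwards the $i$-th symbol of its input to $C_i$ and all of its input to $V$. Nodes $u_y$, $L$, $A_i$ and $D_i$ forward what they receive.
\item On receiving $(\tilde a,\tilde b,\tilde\kappa,\tilde\lambda)$, node $u_x$ sends $\Lambda=\tilde\lambda$. It sends $X=\tilde a$ if $\tilde a\in\Sigma$, and lets $X$ be a fixed element of $\Sigma$ otherwise.
\item The network $\cN$ runs its code, and $Z_i$ is the estimate made by $t_i$. Nodes $C_i$ and $F_i$ each send the sum of their two inputs.
\item Node $K$ sends $(0,0,0)$ if the words from $s$ and $u_y$ agree. Otherwise it sends the part $\kappa$ of the word from $s$.
\item Node $V$ \emph{accepts} if at least two of the symbols from $K$ are zero. In that case $\hat m$ is the word from $u_y$. Otherwise $\hat m=(\hat g+\hat b,\hat b,\hat\kappa,\hat\lambda)$, where $\hat g,\hat b,\hat\kappa,\hat\lambda$ are received from the nodes $D_i$, from $P$, from $K$ and from $L$, respectively.
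\item If $V$ accepts and the last part of $\hat m$ equals the word from $L$, then $V$ sends $\mu(\hat m)$ on all three links to $t$. Otherwise it sends three pairwise different blocks: those of $\gamma(\hat m)$ if they are pairwise different, and a fixed triple if not.
\item If at least two of the blocks received by $t$ agree, the \emph{core estimate} is that block followed by the word from $L$. Otherwise it is formed by reading $(a,\kappa,\lambda)$ from the three blocks and $b$ from the edges $F_i\to t$. The estimate is \emph{unanimous} if all three blocks agree.
\end{enumerate}

\begin{lemma}\label{code}
Let an admissible message $m$ be sent, and allow errors on arbitrary edges of the core.
\begin{enumerate}
\item[(i)] With at most one error, the core estimate is $m$. With no error, it is also unanimous.
\item[(ii)] With at most two errors, a unanimous core estimate is $m$.
\end{enumerate}
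\end{lemma}
\begin{proof}
Two errors cannot change a majority of five, so every group of five links is read correctly. Also, $u_x$ always sends some $X\in\Sigma$. Hence, if errors occur only on $x$, $y$ and the link $u_x\to L$, then
\begin{equation}\label{cancel}
Z=X,\qquad G=X+b,\qquad W=b .
\end{equation}

(i) Suppose first that the error alters $y$. Then $K$ sends $\kappa$, which has no zero symbol, and $V$ does not accept. Since $X=a$ and $\Lambda=\lambda$, node $V$ finds $\hat m=m$ and sends $\gamma(m)$. These blocks are pairwise different and $W=b$, so the estimate is $m$.

Suppose now that $y$ is unaltered. Then $K$ sends $(0,0,0)$, node $V$ accepts, and $\hat m=m$. If $L$ receives $\lambda$, then $V$ sends $\mu(m)$ three times. At least two copies arrive intact, and the estimate is $m$. In the absence of errors all three arrive intact. If $L$ does not receive $\lambda$, the error is on $x$ or on $u_x\to L$. Then $V$ sends $\gamma(m)$, which arrives intact, and $W=b$ by \eqref{cancel}. Again the estimate is $m$.

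(ii) If $V$ sends pairwise different blocks, an error has occurred before $V$. At most one block is then altered on the way to $t$, and the estimate is not unanimous. So for a unanimous estimate, $V$ must have accepted, found the last part of $\hat m$ equal to the word from $L$, and sent $\mu(\hat m)$ three times. Had $y$ been altered, $K$ would have sent $\kappa$, and acceptance would have required two further errors. Thus $\hat m=m$, and the word from $L$ is $\lambda$. At least one copy of $\mu(m)$ arrives intact, so the unanimous estimate is $m$.
\end{proof}

The theorem follows from these lemmas.

\begin{proof}[Proof (of Theorem \ref{main})]
For an optimal code of rate $R$ we have $p_c(n,R)=2^{-d}$. Lemmas~\ref{attacks} and~\ref{extract} then give the upper bound.

For the lower bound, use the code above and send $m$ on every direct edge. Suppose that admissible messages $m\ne m'$ give $t$ the same input, under two attacks on at most $z$ edges each. Every direct edge is altered in at least one of the attacks. So the numbers $j,j'$ of errors in the core satisfy $j+j'\le2z-(2z-2)=2$. If $j,j'\le1$, then Lemma~\ref{code}(i) gives $m=m'$. Otherwise we may assume $j=2$ and $j'=0$. The common core estimate is unanimous and equal to $m'$ by (i), and it equals $m$ by (ii). Both cases are contradictions. Hence there is a decoder for which every admissible message is good.

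The statement on feasibility follows from \eqref{sandwich} and \eqref{limsup}.
\end{proof}

Since $(1-\epsilon)^6\ge1-6\epsilon$, a rate-$R$ code for $\cI_c$ with error probability $\epsilon$ gives a code for $\cI$ of the same length with error probability at most $6\epsilon$.

The code above gives up a vanishing fraction of the messages, so it does not settle the zero-error model. For that model we use a third vulnerable edge. Start from the core and delete the nodes $u_y$, $K$ and $L$ with their edges. Add two edges $y_1,y_2$ of capacity $2k$ from $s$ to $V$, and give $x$ capacity $2k$. Replace the three links from $V$ to $t$ by one link of width $k$.

\begin{theorem}\label{zero}
On this network, with $\cA=\{\emptyset,\{x\},\{y_1\},\{y_2\}\}$, we have $p(n)\le p_c(n,2k)\le p(n)^{1/6}$ for every $n$. Hence rate $2k$ is feasible, or feasible with zero error, exactly when unit rate is so in $\cI$.
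\end{theorem}
\begin{proof}
Send $m=(a,b)$ on $x,y_1,y_2$, and send $b$ to $P$. Produce $X,G,Z,W$ as in steps 1--3. Let $V$ take the majority of its inputs from $y_1$ and $y_2$ and the word $(G+b,b)$, and send the first half of the result to $t$. If $a\in\Sigma$, at most one of these three words differs from $m$, and $W=b$ under every attack. So all messages with $a\in\Sigma$ are good.

For the upper bound, take $R=2k$ and $\rho=0$, with $\Lambda$ constant. The proof of \eqref{ax} is unchanged, because $V$ still sends $R-k$ symbols. Suppose that good messages $m\ne m'$ have the same $(B,G,W)$. When $m$ is sent, overwrite $y_1$ with its value under $m'$. When $m'$ is sent, overwrite $y_2$ with its value under $m$. Then $V$, and hence $t$, has the same input in both cases, which is impossible. So $(B,G,W)$ determines $M$, and \eqref{ay} holds. The proof of Lemma~\ref{extract} does not depend on the value of $\rho$, and it gives $p(n)\ge p_c(n,2k)^6$.
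\end{proof}

\section{A Dichotomy for Adversary Structures}
Theorem~\ref{main} shows that a very small adversary can already express multiple-unicast. We now determine which adversaries can. An \emph{adversary structure} on a finite set $\Theta$ is a nonempty collection $\cS\subseteq2^\Theta$ that contains all singletons and is closed under taking subsets. A problem $\cI_c$ \emph{has structure $\cS$} if its vulnerable edges can be identified with $\Theta$ so that $\cA=\cS$.

\begin{theorem}\label{dich}
Fix an adversary structure $\cS$ on $\Theta$.
\begin{enumerate}
\item[(a)] If $\Theta\in\cS$, then in every problem with structure $\cS$, a rate is feasible exactly when it is at most the minimum $s$--$t$ cut of the network with the vulnerable edges deleted.
\item[(b)] If $\Theta\notin\cS$, then from any $k$-unicast problem $\cI$ one can construct in polynomial time a problem $\cI_c$ with structure $\cS$ for which, with $R=7k+9$, the upper bound in \eqref{sandwich} holds for all $n$ and the lower bound holds whenever $2^n\ge|\Theta|$. Thus feasibility of rate $R$ in $\cI_c$ is equivalent to feasibility of unit rate in $\cI$.
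\end{enumerate}
\end{theorem}
\begin{proof}
(a) The adversary can set all vulnerable edges to constants, which gives the cut bound. Routing a maximum flow over the trusted edges attains it.

(b) Let $\Theta_0$ be a minimal subset of $\Theta$ that is not in $\cS$. It has $\ell+1$ elements for some $\ell\ge1$. In the core, replace $y$ by parallel edges $y_1,\dots,y_\ell$ of capacity $R$, and give the links leaving $u_y$ width $\ell R$. Identify $\Theta_0$ with $\{x,y_1,\dots,y_\ell\}$, and identify the rest of $\Theta$ with edges of a separate component. Within the core, the adversary can attack exactly the proper subsets of $\Theta_0$.

The proof of Lemma~\ref{attacks} applies, with all the $y_j$ overwritten in place of $y$ and with no direct edges. Together with Lemma~\ref{extract}, this gives the upper bound.

For the lower bound, send $m$ on every $y_j$, and let $u_y$ forward all $\ell$ words. If some $y_j$ is unaltered, $K$ sends $(0,0,j)$ with $j$ written as a symbol, and $V$ takes the $j$-th word as $\hat m$. If all are altered, $K$ sends $\kappa$. The rest of the code is unchanged, and \eqref{cancel} holds under every attack. If all the $y_j$ are altered, then $x$ is intact, and the first case in the proof of Lemma~\ref{code}(i) applies. Otherwise $V$ accepts with $\hat m=m$, and the second case applies. So all admissible messages are good.
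\end{proof}

Because \eqref{sandwich} remains informative for exponentially small success probabilities, it also bounds the capacity.

\begin{cor}\label{cap}
The problems of Theorem~\ref{main} and Theorem~\ref{dich}(b) satisfy
\[
R-E(\cI)\ \le\ C(\cI_c)\ \le\ R-E(\cI)/6 .
\]
In particular, $C(\cI_c)=R$ exactly when $E(\cI)=0$.
\end{cor}
\begin{proof}
Keeping only the good messages gives a zero-error code of rate $R+\frac1n\log p_c(n,R)$. Letting $n\to\infty$ in the lower bound of \eqref{sandwich} proves the first inequality.

Lemmas~\ref{attacks} and~\ref{extract} hold for any message set, and $p(n)\le2^{-nE(\cI)}$. So every code of length $n$ has at most $2^{n(R-E(\cI)/6)}$ good messages. A code of rate $R'$ with error probability $\epsilon$ therefore satisfies $R'\le R-E(\cI)/6-\log(1-\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\begin{cor}\label{undec}
In each of the following classes, no algorithm decides whether the capacity of a given problem equals a given integer.
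\begin{enumerate}
\item[(a)] Problems with any one fixed structure $\cS$ such that $\Theta\notin\cS$. This includes two vulnerable edges, of which at most one is jammed.
\item[(b)] For any fixed $z\ge1$, problems in which any $z$ edges may be jammed and all but $2z$ edges have unit capacity.
\end{enumerate}
\end{cor}

The proof uses two known facts. Let $\overline{\Gamma^*_g}$ be the closure of the set of vectors $(H(T_S))_{S\subseteq[g]}$, where $T_1,\dots,T_g$ are finite random variables and $T_S=(T_i)_{i\in S}$. First, $\overline{\Gamma^*_g}$ is a convex cone \cite{ZY}. A matroid on $[g]$ is \emph{almost entropic} if its rank function lies in this cone. Second, no algorithm decides whether a given finite matroid is almost entropic; this is the matroid form of \cite[Theorem 1]{Yashfe}.

It remains to express this property through $E(\cI)$. The next lemma adapts the familiar encodings of matroids and entropy vectors by networks \cite{DFZ,CG}.

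\begin{lemma}\label{matroid}
From a finite matroid of positive rank one can compute a multiple-unicast problem $\cI$ with unit edges such that $E(\cI)=0$ exactly when the matroid is almost entropic.
\end{lemma}
\begin{proof}
Let the matroid have ground set $[g]$, rank function $\rk$ and rank $r$. A \emph{dependency of $i$} is a pair $\delta=(S,i)$ with $i\notin S$ and $\rk(S\cup\{i\})=\rk(S)$. The problem has $r$ sessions from a node $o$ to a node $\tau$, with joint message $M$. For each dependency $\delta$ it has one session from a node $\sigma_\delta$ to a node $\tau_\delta$, with message $\Pi_\delta$.

For each $i\in[g]$, list the dependencies of $i$ as $\delta_1,\dots,\delta_\ell$, and create a path
\[
o\to v_0\to w_1\to v_1\to\dots\to w_\ell\to v_\ell\to o_i
\]
whose nodes other than $o$ are new. Add edges from $\sigma_{\delta_j}$ to $v_{j-1}$ and to $v_j$, and from $w_j$ to $\tau_{\delta_j}$. Let $J_{\delta_j}$ be the signal entering $w_j$, and let $T_i$ be the signal entering $o_i$. Finally, add an edge from every $o_i$ to $\tau$, and an edge from $o_{i'}$ to $\tau_\delta$ whenever $\delta=(S,i)$ and $i'\in S$.

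Suppose that the matroid is almost entropic. Take variables whose joint entropies are within $\eta>0$ of $\rk$. Take $N$ independent copies of them. Compress the $N$ copies of each variable into one symbol of $n=\lceil N(1+2\eta)\rceil$ bits, with error probability tending to zero as $N\to\infty$. By Fano's inequality, this changes each joint entropy by $o(N)$. Letting $N\to\infty$ and then $\eta\to0$, we get a sequence of lengths $n$ and tuples of $g$ random symbols whose joint entropies are $n\rk(S)+o(n)$.

Lemma~\ref{jensen} now gives functions $f_\delta$ and a set $\Omega$ of at least $2^{rn-o(n)}$ tuples $\xi$ such that $\xi_i=f_\delta(\xi_S)$ for every dependency $\delta=(S,i)$. Let $o$ map $\min\{|\Omega|,2^{rn}\}$ of its messages injectively into $\Omega$, and send $\xi_i$ along path $i$. The symbol $\Pi_{\delta_j}$ is added at $v_{j-1}$ and removed at $v_j$. For these messages, $\tau$ recovers $M$ from $\xi$, and $\tau_\delta$ recovers $\Pi_\delta=J_\delta+f_\delta(\xi_S)$. Hence $E(\cI)=0$.

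Conversely, suppose that $E(\cI)=0$. Take a code of length $n$ with success probability $2^{-d}$, where $d/n$ is arbitrarily small. Let $(M,\Pi)$ be uniform on the correctly decoded tuples, and let $\Pi_{-\delta}$ be $\Pi$ without $\Pi_\delta$. The entropy of $(M,\Pi)$ is $d$ below its maximum, so
\[
H(M\mid\Pi)\ge rn-d,\qquad H(\Pi_\delta\mid M,\Pi_{-\delta})\ge n-d .
\]
Fix $\delta=(S,i)$. Since $i\notin S$, the signals $T_S$ are a function of $(M,\Pi_{-\delta})$. Also $(J_\delta,T_S)$ determines $\Pi_\delta$. Therefore
\[
H(J_\delta\mid T_S,\Pi)=H(J_\delta\mid T_S,\Pi_{-\delta})-H(\Pi_\delta\mid T_S,\Pi_{-\delta})\le n-(n-d)=d .
\]
As $T_i$ is a function of $(J_\delta,\Pi)$, we get $H(T_i\mid T_S,\Pi)\le d$.

Put $h(S)=H(T_S\mid\Pi)/n$. This is a nonnegative combination of entropy vectors, so $h\in\overline{\Gamma^*_g}$. We have $h(\{i\})\le1$, and $h(S\cup\{i\})-h(S)\le d/n$ for every dependency $(S,i)$. Moreover $h([g])\ge r-d/n$, because $T_{[g]}$ determines $M$.

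Given any $S$, choose a maximal independent subset $S_0$ of $S$ and extend it to a basis $S_1$. By submodularity,
\[
h(S)\le h(S_0)+\frac{gd}{n}\le\rk(S)+\frac{gd}{n},\qquad
r-\frac dn\le h(S_1)+\frac{gd}{n}\le h(S)+r-\rk(S)+\frac{gd}{n} .
\]
Thus $|h(S)-\rk(S)|\le(g+1)d/n$ for all $S$. The cone is closed, so it contains $\rk$.
\end{proof}

\begin{proof}[Proof (of Corollary \ref{undec})]
Matroids of rank zero are almost entropic. For any other matroid, apply Lemma~\ref{matroid}. Then apply Theorem~\ref{dich}(b) in case (a), or Theorem~\ref{main} with the largest $\cA$ in case (b). By Corollary~\ref{cap}, the resulting problem has capacity $R$ exactly when the matroid is almost entropic, which is undecidable.
\end{proof}

\section{Concluding Remarks}
On acyclic networks with deterministic codes, vanishing-error feasibility of multiple-unicast reduces to the correction of one adversarial error, whether two edges or all edges are vulnerable. The success probabilities of the two problems are polynomially related at every length $n\ge3$, with an exponent that does not depend on the instance.

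Three limitations remain. The special edges have capacity $7k+9$, and we do not know whether a bounded number of vulnerable edges suffices when all capacities are one. For zero error, our reduction needs three vulnerable edges and trusts all the others. Finally, Corollary~\ref{cap} relates the capacity of $\cI_c$ to the success exponent of $\cI$. We do not claim that $E(\cI)=0$ implies asymptotic feasibility of unit rate, so the corollary is not the reduction between capacities asked for in \cite{HLK}.

\end{document}
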